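# Causal Effects on Humans When AI Agents Imitate Them Perfectly

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of human-specific treatment effects in human–AI systems rely on valid type probabilities, which lose their value once AI agents imitate people well. We show that interference itself can replace them. Suppose that, up to a residual of size $\eta$, a human responds within a round only to the treatments of humans. These responses pass through unobserved offline ties. We assume that the ties have bounded strength and interaction order, and that their average effects are nonnegative, balanced, and mix within $m$ steps. Suppose also that humans form a majority, by a fixed margin, of some known set of accounts. A single verified human is enough. The AI agents may be arbitrarily numerous, may collude, and may report anything.

We give an adaptive experiment with $T$ rounds that estimates the same-round total treatment effect on the $N_H$ humans. It also estimates the human average of any bounded statistic from an earlier experiment. The error is of order at most

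$$
m\Big(\eta+\frac{v+N_H^{-1/2}}{\sqrt T}+\exp(-c\sqrt T/m)\Big),
$$

where $v$ bounds the drift of baseline outcomes between rounds. This rate, capped at a constant, is minimax optimal when $m\ge40$, $m^2\log^2N_H\lesssim T\le N_H$, and half of the accounts may be AI. When $\eta=v=0$, $m^2$ times a polylogarithmic number of rounds reproduces, to within $o(N_H^{-1/2})$, the averages available to an analyst who knows every type. With one verified human, every nonadaptive design needs linearly many rounds in the worst case.

## 1 Introduction

A platform that runs an experiment usually wants to know the effect on people. When some accounts are operated by AI agents, the platform-wide effect can be very different from the effect on people, and it can have the opposite sign.

Overman, Shirani and Bayati (2026) formulated this problem for interacting populations with unobserved types and an unobserved network. Their approach needs a correct probability of being human for each account. It also needs the AI agents to obey a fixed parametric model. Both requirements become harder to defend as the agents improve. An operator who can copy a person's behavior can also copy that person's classifier score.

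This raises a basic question: **can the effect on humans be learned when nothing about an account's behavior shows that it is human?**

We give a positive answer based on an asymmetry that Overman et al. mention but do not use. People influence one another offline, whereas AI agents reach people through the platform. An AI account can pretend to be affected by anyone's treatment. However, if the platform holds new content until the next round, its own treatment has no online route to a person within the current round. The humans then form a closed system, although its members and ties remain hidden.

Our experiment makes this closed system compute its own average. We attach a number to each account, encode it as a treatment probability, and update it from the observed spillovers. Among humans the update is a step of a consensus iteration, so every human's number approaches the human average. A verified human therefore reveals a rough value of that average. We subtract this value, double what remains, and repeat. Each stage supplies one more binary digit.

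We prove three results under the assumptions of Section 4.

1. **Estimation without a classifier.** Theorem 1 bounds the error uniformly over all strategies of the AI agents. The bound does not depend on how many agents there are, and the verified human need not be representative.
2. **The minimax rate.** Theorem 2 gives a matching lower bound over the range of horizons stated in the abstract. It matches jointly in the mixing time, the residual, the drift, the number of humans and the horizon.
3. **The role of adaptivity.** Theorem 3 gives networks with constant mixing time on which every nonadaptive design needs $\Omega(N)$ rounds for constant accuracy, where $N$ is the number of accounts. Our design needs $O(1)$. The theorem also gives a population in which accounts cannot be classified better than chance in $o(N/\log N)$ rounds, although our guarantee applies to it.

Our model does not contain that of Overman et al. We remove the type probabilities and all restrictions on the outcomes of AI agents. In exchange, we require offline spillovers among humans and the ability to adapt treatments to past outcomes.

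## 2 Related Literature

**Network Interference.** Total effects can be estimated without the network by using baseline measurements (Yu et al., 2022), staggered rollouts (Cortez et al., 2022), or causal message passing (Shirani and Bayati, 2024). In these works the target population is known. We borrow the bounded-order response model and polynomial interpolation from Cortez et al. Gleich et al. (2026) adaptively learn an unknown interference network. Our design does not estimate individual edges.

**Unobserved Heterogeneity.** Overman et al. (2026) regress subpopulation means on expected human shares. Lan et al. (2026) unmix latent-class effects from posterior probabilities, assuming that the class captures all effect heterogeneity explained by the observed history. Berry et al. (2018) correct network samples for classifier error. All three need informative type measurements with a valid error model.

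**Sybil Defense and Hidden Populations.** The idea that honest users form a fast-mixing region, only weakly attached to fake accounts, comes from SybilGuard (Yu et al., 2006) and SybilRank (Cao et al., 2012). Those methods use declared social links to vet individual accounts. Respondent-driven sampling (Heckathorn, 1997) uses mixing to overcome unrepresentative seeds, but it follows observed referrals. Charikar et al. (2017) combine untrusted data with a small trusted sample from the target distribution. We have no links, no referrals and no representative sample.

**Consensus and Feedback Coding.** Averaging by local updates goes back to DeGroot (1974). Kar and Moura (2009) study it over noisy links. Repeatedly magnifying a residual is the idea behind Schalkwijk and Kailath (1966) and the zooming consensus scheme of Carli et al. (2009). Haeupler et al. (2025) combine clipping, averaging and a median in adversarial gossip. In these works the nodes execute a communication protocol. We use the same ingredients, but realize the protocol through randomized treatments on people who merely respond to them, and we determine its statistical limits.

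## 3 Problem Outline

There are $N$ accounts. An unknown set $H\subseteq[N]$ of size $N_H$ is human. In each round $t=1,\dots,T$, the analyst assigns treatments $W_t\in\{0,1\}^N$ and observes outcomes $Y_t\in\mathbb R^N$. A design may use all earlier observations and fresh random coins. It is *nonadaptive* if all $T$ assignments are drawn before any of these outcomes is seen.

### 3.1 Total Treatment Effect on Humans

Each human $i$ has an unknown same-round response function $g_i:\{0,1\}^H\to\mathbb R$, which includes the direct effect and offline spillovers. The same-round total treatment effect on humans is

$$
\tau_H=\frac1{N_H}\sum_{i\in H}\big(g_i(\mathbf 1)-g_i(\mathbf 0)\big).
$$

We also consider the human average of an arbitrary observed vector $f\in[-1,1]^N$:

$$
\theta(f)=\frac1{N_H}\sum_{i\in H}f_i .
$$

The second target lets us address long-run effects, including those transmitted by AI agents. For example, $f_i$ may be the rescaled change in account $i$'s outcome during an earlier rollout. Then $\theta(f)$ is the estimate that an analyst who knew the types would report. We return to this in Section 5.3.

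### 3.2 Outcome Dynamics

Let $\mathcal F_t$ contain everything, observed or not, through round $t$. The set $H$, the functions $g_i$ and the vector $f$ are fixed at time $0$. The analyst's coins in round $t$ are independent of $\mathcal F_{t-1}$. For $i\in H$,

$$
Y^i_t=b^i_t+g_i(W_t^H)+r^i_t+e^i_t, \tag{1}
$$

where $W^H_t$ is the restriction of $W_t$ to $H$. For parameters $v,\eta\in[0,1]$, the other terms satisfy the following conditions.

- **Baseline.** The term $b_t^i$ is $\mathcal F_{t-1}$-measurable, and $|b^i_t-b^i_{t-1}|\le v$. It contains trends, carryover and the influence of earlier AI content. It may be chosen adversarially.
- **Residual.** The term $r^i_t$ is $\mathcal F_t$-measurable and otherwise arbitrary, with $|r^i_t|\le\eta$. It contains same-round influence from AI agents and any misspecification.
- **Noise.** Given $\mathcal F_{t-1}$ and the current coins, the $e^i_t$ are independent across $i$, and $\mathbb E\exp(\lambda e^i_t)\le\exp(\lambda^2/2)$ for all $\lambda$.

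For $i\notin H$, the outcome $Y^i_t$ is *any* $\mathcal F_t$-measurable real number. The AI agents may therefore know the algorithm, the network, and all current treatments and human outcomes. They cannot see future coins.

The case $v=0$ describes a measurement period with a frozen feed and no carryover. With a live feed, $v$ may be of constant order.

## 4 Main Theory

For $i,j\in H$, let $D_{ij}$ be the largest absolute change in $g_i$ caused by flipping coordinate $j$. Define the average effect of $j$'s treatment on $i$, under independent fair coins, by

$$
A_{ij}=\mathbb E[g_i(W)\mid W^j=1]-\mathbb E[g_i(W)\mid W^j=0].
$$

**Assumption 1 (Bounded offline interference).** Each $g_i$ is a multilinear polynomial of degree at most $d$. Every row sum and column sum of $D$ is at most $2$. Moreover, $A_{ij}\ge0$ for $i\ne j$.

Define a stochastic matrix $P$ on $H$ by $P_{ij}=A_{ij}/2$ for $i\neq j$ and $P_{ii}=1-\sum_{j\ne i}P_{ij}$.

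**Assumption 2 (Mixing).** The matrix $P$ has a stationary distribution $\nu$ such that $\max_i\|P^m(i,\cdot)-\nu\|_1\le1/8$.

**Assumption 3 (Anchor).** The analyst knows a nonempty set $V\subseteq[N]$ with $|V\cap H|\ge(\tfrac12+\kappa)|V|$, where $0<\kappa\le\frac12$.

**Assumption 4 (Balance).** For each $i\in H$, we have $\sum_{j\ne i}A_{ij}=\sum_{j\neq i}A_{ji}$.

Balance holds when ties are reciprocal, and it makes $\nu$ uniform. The anchor can be one verified person. It can also be the whole platform if humans are a majority, or the accounts accepted by an uncalibrated classifier with precision above one half.

The analyst knows the upper bounds $d$ and $m$. Dense networks with all weights of order $1/N_H$ have $m=O(1)$. If $P$ is symmetric with a constant absolute spectral gap, then $m=O(\log N_H)$, however sparse the network is. Weak spillovers increase $m$.

**Theorem 1 (Estimation against arbitrary AI agents).** Suppose that (1) and Assumptions 1–4 hold. There are constants $c,C>0$, depending only on $d$ and $\kappa$, such that Algorithm 1 uses at most $T$ rounds and satisfies

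$$
\mathbb E\,|\hat\theta-\theta(f)|\le Cm\left(\eta+\frac{v+N_H^{-1/2}}{\sqrt T}+\exp\!\big(-c\sqrt T/m\big)\right). \tag{2}
$$

The estimator $\hat\tau$ of Section 5 uses at most $T$ rounds and satisfies the same bound for $\tau_H$. In addition:

1. Without Assumption 4, both bounds hold for the $\nu$-weighted human averages, with $\|\nu\|_2$ in place of $N_H^{-1/2}$.
2. Under Assumption 4 with $V=[N]$, if $|r_t^i|\le\eta_i$ for fixed numbers $\eta_i$, then $\eta$ can be replaced by $N_H^{-1}\sum_{i\in H}\eta_i$.

Without balance, the target is thus still a convex combination of human effects, and it puts no weight on AI accounts.

Let $\mathcal R$ be the minimax expected absolute error over all $T$-round designs and estimators. The worst case is taken over all $f$, $V$ and systems on $N$ accounts that satisfy (1) and Assumptions 1–4 and have at least $n$ humans. The target may be either $\theta(f)$ or $\tau_H$.

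**Theorem 2 (Minimax rate).** Let $m\ge40$, $N\ge2n$ and $1\le T\le n$. Then, for a universal constant $c>0$,

$$
\mathcal R\ge c\,\min\left\{1,\ m\Big(\eta+\frac{v+n^{-1/2}}{\sqrt T}\Big)\right\}. \tag{3}
$$

This holds even with linear responses and $n$ verified humans. If also $T\ge Cm^2\log^2n$, the right side of (3) is the order of $\mathcal R$. Here $C$ and the implied constants depend only on $d$ and $\kappa$.

The rate separates two kinds of AI influence. Influence that arrives a round late enters through $v$, and randomization averages it away. Influence within the round enters through $\eta$, and the mixing time multiplies it.

**Theorem 3 (Limits of other approaches).** Let $\eta=v=0$, $d=1$ and $m=10$, and let $V$ be one verified human. The following statements concern systems satisfying (1) and Assumptions 1–4. Parts (a) and (b) hold for either target.

**(a) Adaptivity is necessary.** If $N=4n+1$ and $T\le2n$, every nonadaptive design and estimator has worst-case expected error at least $1/6$.

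**(b) Logarithmically many rounds are necessary.** If $N\ge5n\exp(T/4)+1$, every design and estimator has expected error at least $\exp(-T/4)/40$ on some system with $n+1$ humans.

**(c) Types can remain hidden.** There is a random system in which the $N-1$ unverified types are independent fair coins and the following holds. After any $T$-round design, every classifier labels an expected fraction at most

$$
\frac12+\sqrt{\frac{T\log N}{4(N-1)}}
$$

of these accounts correctly.

**Remark 1.** Neither the anchor margin nor balance can simply be dropped. If $\kappa=0$, the two targets are not identified at any horizon. The same is true of these unweighted targets if Assumption 4 is removed. Appendix A.4 gives the examples.

## 5 Estimation Algorithm

### 5.1 Construction of Probes

All operations below are applied to all $N$ accounts. Write $\odot$ for the entrywise product and $\mathrm{clip}_a$ for entrywise projection onto $[-a,a]$.

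To *play* $y\in[-1,1]^N$ is to treat each account $i$ independently with probability $(1+y_i)/2$ for one round.

The routine $\mathrm{Probe}(y)$ takes three rounds. It plays $y$, then $-y$, and then $\chi y$, where the fair sign $\chi$ is drawn in the third round. If the three outcome vectors are $Y_1,Y_2,Y_3$, it returns

$$
\mathrm{Probe}(y)=\chi\,(2Y_3-Y_1-Y_2).
$$

Let $k=\lceil d/2\rceil$ and $\delta_a=a/k$ for $a=1,\dots,k$. Let $\gamma_1,\dots,\gamma_k$ solve the Vandermonde system

$$
\sum_a\gamma_a\delta_a^{2j-1}=\mathbf 1\{j=1\},\qquad j=1,\dots,k.
$$

Define a routine that takes $6k$ rounds:

$$
\mathrm{Mix}(x)=x+\frac12\sum_{a=1}^k\gamma_a\Big(\mathrm{Probe}(\delta_ax)-x\odot\mathrm{Probe}(\delta_a\mathbf 1)\Big). \tag{4}
$$

For linear or quadratic responses, $k=\delta_1=\gamma_1=1$.

> **Algorithm 1: Estimating a human average through spillovers**
>
> **Input:** $f$, $V$, $m$, $d$, $T$.
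>
> **Step I. Allocate rounds.** Set $B=\lfloor T/(6km)\rfloor$. If $B<16m$, return $0$. Otherwise set
> $$S=\lfloor\sqrt{B/m}\rfloor,\qquad R_s=\lfloor B/(2S)\rfloor+\lfloor 2^{-s}B/4\rfloor,\qquad x^{(0)}=f/2.$$
>
> **Step II. Average, read and magnify.** For $s=0,\dots,S-1$:
>
> 1. Set $y_0=x^{(s)}$. For $l=1,\dots,m$, average $R_s$ fresh runs of $\mathrm{Mix}(y_{l-1})$ and apply $\mathrm{clip}_1$ to obtain $y_l$.
> 2. Let $\hat\mu_s$ be a median of $(y_m^i)_{i\in V}$.
> 3. Set $x^{(s+1)}=\mathrm{clip}_{1/2}\big(2(y_m-\hat\mu_s\mathbf 1)\big)$.
>
> **Step III. Combine the readings.** Return $\hat\theta=\mathrm{clip}_1\big(2\sum_{s<S}2^{-s}\hat\mu_s\big)$.

Since $\sum_sR_s\le B$, the algorithm uses at most $T$ rounds. It does not need to know $N_H$, $\eta$, $v$ or $\kappa$.

To estimate $\tau_H$, let $\bar Z$ be the average of $\lfloor T/6\rfloor$ runs of $\mathrm{Probe}(\mathbf 1)$. Run Algorithm 1 on $f=\mathrm{clip}_1(\bar Z/4)$ with the remaining rounds, and return $\hat\tau=4\hat\theta$. If $T<6$, return $0$.

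### 5.2 Insight: why one human is enough

On the human coordinates, $\mathrm{Mix}(x)$ is a noisy copy of $Px$. The second probe in (4) cancels each person's unknown direct effect and corrects for that person's unknown total exposure. Multiplication by $P$ preserves the human average and shrinks differences among humans.

The anchor is used only to keep the numbers in range. Whatever value $\hat\mu_s$ is subtracted, the analyst knows it exactly and adds it back in Step III. A small error in reading the anchor therefore stays in the residual and is corrected at the next stage. The errors that persist are those that change the *average over all humans*. For independent noise, these are of order $N_H^{-1/2}$.

### 5.3 Oracle Equivalence

Consider an earlier experiment with any design and any pattern of interference. Suppose that it yields vectors $f^1,\dots,f^K\in[-1,1]^N$, and that an analyst who knew the types would report

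$$
\hat\tau_{\rm or}=\Phi\big(\theta(f^1),\dots,\theta(f^K)\big).
$$

The function $\Phi$ may depend on the observed data and is $L$-Lipschitz in the $\ell_1$ norm. Rollout and switchback contrasts of human mean outcomes have this form.

**Corollary 1.** Suppose that (1) and Assumptions 1–4 hold with $\eta=v=0$ in a later measurement period. Run Algorithm 1 on each $f^j$ for $T=\lceil C_1m^2\log^2(mN)\rceil$ rounds, with $C_1=C_1(d,\kappa)$ sufficiently large. Then

$$
\mathbb E\,\big|\Phi(\hat\theta^1,\dots,\hat\theta^K)-\hat\tau_{\rm or}\big|\le\frac{CKL}{\sqrt{N_H}\,\log N}.
$$

For fixed $K,L,d,\kappa$ and $N\to\infty$, any limit law of the oracle estimator at scale $N_H^{-1/2}$ is therefore also a limit law of the feasible estimator.

## 6 Conclusion

Human-specific effects can be estimable even when AI agents imitate people perfectly. Under balanced, mixing offline ties and a human anchor, an adaptive experiment recovers them. Its rate is minimax optimal over the range given in Theorem 2.

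Two limitations remain. First, the treatment must have measurable offline spillovers, and the analyst must supply a valid bound on their mixing time. We have not optimized constants or tested the design in the field. Second, our bounds do not match at very short horizons. For constant $m$, $\eta=v=0$ and accuracy $\epsilon\ge N_H^{-1/2}$, we show that $O(\log^2(1/\epsilon))$ rounds suffice. The lower bound, when AI agents may be arbitrarily numerous, is only $\Omega(\log(1/\epsilon))$.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We prove the $\nu$-weighted statement. Under balance, $\nu$ is uniform and $\|\nu\|_2=N_H^{-1/2}$. All vectors in this proof are restricted to $H$. Let $\vec\eta=(\eta_i)_{i\in H}$ bound the residuals entrywise, and put $\sigma=v+\|\nu\|_2$.

Call $X$ *$a$-sub-Gaussian* if $\mathbb E\exp(\lambda X)\le\exp(\lambda^2a^2/2)$ for all $\lambda$. We use two standard rules. For an arbitrary sum, the parameters add, by Hölder's inequality. If each term is sub-Gaussian conditionally on the preceding ones, the squared parameters add.

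**Step 1: A probe measures a treatment contrast.** Let $G_i(y)$ be the expectation of $g_i(W^H)$ when $y$ is played. In a round that plays $y$, put

$$
\zeta=g(W^H)-G(y)+e.
$$

Fix a vector $h$ determined by the past. Flipping $W^j$ changes $h^\top g(W^H)$ by at most $(D^\top|h|)_j$. The bounds on the row and column sums give $\|D\|_{\rm op}\le2$. By the bounded differences inequality, $h^\top(g(W^H)-G(y))$ is conditionally $\|h\|_2$-sub-Gaussian. Hence $h^\top\zeta$ is conditionally $\sqrt2\|h\|_2$-sub-Gaussian.

For both values of $\chi$,

$$
\chi\big(2G(\chi y)-G(y)-G(-y)\big)=G(y)-G(-y).
$$

Therefore

$$
\mathrm{Probe}(y)=G(y)-G(-y)+\xi'+\rho', \tag{5}
$$

where $\rho'=\chi(2r_3-r_1-r_2)$ satisfies $|\rho'|\le4\vec\eta$, and

$$
\xi'=\chi(2b_3-b_1-b_2)+2\chi\zeta_3-\chi\zeta_1-\chi\zeta_2 .
$$

The sign $\chi$ is independent of $(b_1,b_2,b_3,\zeta_1,\zeta_2)$, because $b_3$ is fixed before the third round. Also $|2b_3-b_1-b_2|\le3v$ entrywise. The inner product of $h$ with the first term of $\xi'$ is thus $3v\|h\|_1$-sub-Gaussian.

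Multiplication by an independent sign preserves the bounds for $\zeta_1$ and $\zeta_2$. The bound for $\zeta_3$ holds conditionally on $\chi$. Hence, given the history at the start of the probe, $h^\top\xi'$ is $(3v\|h\|_1+4\sqrt2\|h\|_2)$-sub-Gaussian.

**Step 2: Mix applies $P$.** The polynomial $G_i$ has degree at most $d$, and $\partial_jG_i(0)=A_{ij}/2$. So $G(\delta x)-G(-\delta x)$ is an odd polynomial in $\delta$ of degree at most $2k-1$, with linear coefficient $Ax$. The choice of the $\gamma_a$ gives

$$
\sum_a\gamma_a\big(G(\delta_ax)-G(-\delta_ax)\big)=Ax.
$$

Moreover,

$$
x_i+\tfrac12\big((Ax)_i-x_i(A\mathbf 1)_i\big)=x_i+\tfrac12\sum_{j\ne i}A_{ij}(x_j-x_i)=(Px)_i.
$$

Apply Step 1 with $h$ and with $h\odot x$, using $\|x\|_\infty\le1$. For a constant $C_0=C_0(d)$, we obtain

$$
\mathrm{Mix}(x)=Px+\xi+\rho,\qquad |\rho|\le C_0\vec\eta, \tag{6}
$$

where $h^\top\xi$ is $C_0(v\|h\|_1+\|h\|_2)$-sub-Gaussian given the history at the start of the call.

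**Step 3: One stage brings the humans close to their mean.** Assume $B\ge16m$. Then $B/(2S)\ge\sqrt{Bm}/2\ge2$, and so

$$
R_s\ge\max\{\sqrt{Bm}/4,\ 2^{-s}B/4\}\ge m. \tag{7}
$$

Fix a stage $s$ and condition on the history at its start. Write $x=x^{(s)}$ and $\mu_s=\nu^\top x$. By construction, $\|x\|_\infty\le1/2$. By (6),

$$
y_l=\mathrm{clip}_1(Py_{l-1}+\bar\xi_l+\bar\rho_l),
$$

where the bars denote averages over the $R_s$ calls. Using the same realized noise, define

$$
M_l=\sum_{j=1}^lP^{l-j}\bar\xi_j,\qquad z_l=P^lx+M_l .
$$

Every row of a power of $P$ is a probability vector, and $v\le1$. Hence each $M_l^i$ is $2C_0\sqrt{m/R_s}$-sub-Gaussian. Integrating its tail and using (7) gives

$$
\mathbb E\big(|M_l^i|-\tfrac1{16}\big)_+\le q:=C\exp\big(-c\sqrt{B/m}\big). \tag{8}
$$

Since $\nu^\top P=\nu^\top$, we also have $\nu^\top M_m=\sum_j\nu^\top\bar\xi_j$. Therefore

$$
\mathbb E|\nu^\top M_m|\le C_0\sigma\sqrt{m/R_s}. \tag{9}
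$$

Clipping is $1$-Lipschitz, and $z_l=Pz_{l-1}+\bar\xi_l$. Comparing both $y_l$ and $z_l$ with $\mathrm{clip}_1(z_l)$ gives, entrywise,

$$
|y_l-z_l|\le P|y_{l-1}-z_{l-1}|+C_0\vec\eta+(|z_l|-1)_+ .
$$

Since $|z^i_l|\le\frac12+|M_l^i|$, each entry of the last term has expectation at most $q$. Put $\Lambda=\sum_{j=0}^{m-1}P^j\vec\eta$. Induction from $y_0=z_0$ gives

$$
\mathbb E|y_m^i-z_m^i|\le mq+C_0\Lambda_i.
$$

Define

$$
\Delta_i=\big(|M_m^i|-\tfrac1{16}\big)_++|y_m^i-z_m^i|.
$$

Assumption 2 gives $|(P^mx)_i-\mu_s|\le1/16$. Hence, for every human $i$,

$$
|y_m^i-\mu_s|\le\tfrac18+\Delta_i,\qquad \mathbb E\Delta_i\le(m+1)q+C_0\Lambda_i. \tag{10}
$$

**Step 4: The anchor keeps the residual in range.** Put

$$
\bar\Delta=\frac1{\kappa|V|}\sum_{i\in V\cap H}\Delta_i.
$$

Fewer than $\kappa|V|$ humans in $V$ have $\Delta_i>\bar\Delta$. By Assumption 3 and (10), more than half of the values $(y_m^i)_{i\in V}$ lie within $\frac18+\bar\Delta$ of $\mu_s$. Whatever the AI accounts report, it follows that

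$$
|\hat\mu_s-\mu_s|\le\tfrac18+\bar\Delta.
$$

Thus $|2(y^i_m-\hat\mu_s)|\le\frac12+2\Delta_i+2\bar\Delta$. The last clipping of the stage therefore changes coordinate $i$ by at most $2\Delta_i+2\bar\Delta$.

Let $E_s=\mu_{s+1}-2(\mu_s-\hat\mu_s)$. We have $\nu^\top z_m=\mu_s+\nu^\top M_m$ and $|y_m-z_m|\le\Delta$. Hence

$$
|E_s|\le4\nu^\top\Delta+2\bar\Delta+2|\nu^\top M_m|.
$$

If $\eta_i\le\eta$ for all $i$, then $\Lambda_i\le m\eta$. If instead $V=[N]$ and $\nu$ is uniform, only the human average of $\Lambda$ enters the expectation of this bound. By stationarity, that average is $m$ times the human average of $\vec\eta$. In either case, with the corresponding meaning of $\eta$, (9) and (10) give

$$
\mathbb E|E_s|\le C\big(mq+m\eta+\sigma\sqrt{m/R_s}\big). \tag{11}
$$

**Step 5: Sum over stages.** Iterating $\mu_s=\hat\mu_s+(\mu_{s+1}-E_s)/2$ gives

$$
\nu^\top f=2\mu_0=2\sum_{s<S}2^{-s}\hat\mu_s+2^{1-S}\mu_S-\sum_{s<S}2^{-s}E_s.
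$$

We have $|\mu_S|\le1/2$, and clipping the output cannot increase its error. By (7),

$$
\sum_s2^{-s}\sqrt{m/R_s}\le2\sqrt{m/B}\sum_s2^{-s/2}\le7\sqrt{m/B}.
$$

Together with (11), this yields

$$
\mathbb E|\hat\theta-\nu^\top f|\le2^{-S}+C\big(mq+m\eta+\sigma\sqrt{m/B}\big).
$$

Since $B\ge T/(12km)$, we obtain (2).

If $B<16m$, then $T<96km^2$. The exponential term in (2) is then bounded below by a positive constant, so returning $0$ satisfies (2) once $C$ is large enough.

**Step 6: The total treatment effect.** The case $T<6$ is covered by enlarging $C$. Otherwise, let $\tau_i=g_i(\mathbf 1)-g_i(\mathbf 0)$. Assumption 1 gives $|\tau_i|\le2$. By (5),

$$
\bar Z=\tau+\bar\xi'+\bar\rho',\qquad|\bar\rho'|\le4\vec\eta.
$$

Each $\bar\xi'_i$ is $C/\sqrt T$-sub-Gaussian, and $\nu^\top\bar\xi'$ is $C\sigma/\sqrt T$-sub-Gaussian. Since $4f=\mathrm{clip}_4(\bar Z)$,

$$
\mathbb E|4f_i-\bar Z_i|\le\mathbb E(|\bar\xi_i'|-2)_++4\eta_i\le C\exp(-cT)+4\eta_i.
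$$

Hence

$$
\mathbb E|4\nu^\top f-\nu^\top\tau|\le C\big(\nu^\top\vec\eta+\sigma/\sqrt T+\exp(-cT)\big).
$$

At least $T/2$ rounds remain. Applying Steps 1–5 conditionally on the first phase completes the proof. ∎

### A.2 Proof of Theorem 2

All of our lower-bound systems have linear responses $g_i(w)=\sum_jA_{ij}w_j$ and independent standard Gaussian noise. Baselines and residuals are zero unless stated otherwise. Unused accounts are AI agents that report $0$. We use two standard facts.

- **Doeblin's bound.** If every row of $P$ dominates $\alpha$ times a common probability vector, then $\|P^m(i,\cdot)-\nu\|_1\le2(1-\alpha)^m$.
- **Le Cam's bound.** If two targets differ by $\delta$ and their data laws are within total variation distance $1/2$, every estimator has expected error at least $\delta/4$ under one of them.

**Step 1: Two systems.** Put

$$
\omega=\max\{\eta,\ v/\sqrt T,\ 1/\sqrt{nT}\},\qquad \beta=6/m,\qquad \ell=\big\lfloor n\min\{1,m\omega/40\}\big\rfloor.
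$$

Since $T\le n$, we have $\omega\ge1/n$. Together with $m\ge40$, this gives $1\le\ell\le n$.

Take disjoint sets $J$ and $J'$ of sizes $n$ and $\ell$. Let $f$ be the indicator of $J'$, and let $V=J$.

In system 1, $H=J\cup J'$. Set $A_{ij}=1/n$ for $i,j\in J$, and $A_{ij}=A_{ji}=\beta/n$ for $i\in J$, $j\in J'$. All other entries vanish.

In system 0, $H=J$, with the same weights inside $J$. The accounts in $J'$ are AI agents, and they generate outcomes by exactly their rule in system 1.

Both matrices are symmetric and have row sums at most $2$. In both systems, every row of $P$ dominates $\beta/2$ times the uniform distribution on $J$. Since $2(1-3/m)^m\le2\exp(-3)<1/8$, Assumptions 1–4 hold.

The two values of $\theta(f)$ are $0$ and $\ell/(n+\ell)$. The two values of $\tau_H$ are $1$ and $(n+2\beta\ell)/(n+\ell)$. Since $\beta\le0.15$, each pair differs by at least $\ell/(3n)$.

**Step 2: Hide the difference.** The outcome rules differ in only one respect. In system 1, every account in $J$ receives the additional exposure

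$$
u_t=\frac\beta n\sum_{j\in J'}W^j_t\in[0,\ 0.15\,\omega].
$$

*Case $\omega=\eta$.* In system 0, set $r_t^i=u_t$ for $i\in J$. The data laws then coincide.

*Case $\omega=1/\sqrt{nT}$.* By the chain rule, the Kullback–Leibler divergence under any adaptive design is at most $nT(0.15\omega)^2/2$. Pinsker's inequality bounds the total variation distance by $1/2$.

*Case $\omega=v/\sqrt T$.* In both systems, give the accounts in $J$ a common baseline $b_t$. Draw it independently across rounds from the density

$$
p(b)=(2/v)\cos^2(\pi b/v),\qquad |b|\le v/2.
$$

The drift is at most $v$. Reveal $b_t$ to the analyst in system 0, and reveal $b_t+u_t$ in system 1. Given this number and $W_t$, the outcomes have the same law in both systems. Also,

$$
\int\big(\sqrt{p(b)}-\sqrt{p(b-u)}\big)^2db\le u^2\int\big((\sqrt p)'\big)^2=\frac{\pi^2u^2}{v^2}.
$$

The conditional Hellinger affinity in each round is therefore at least $1-(0.15\pi)^2/(2T)$. Integrating backwards over the rounds, the affinity of the full data laws is at least $1-(0.15\pi)^2/2$. Their total variation distance is thus at most $0.15\pi<1/2$.

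**Step 3: Conclude.** Le Cam's bound gives

$$
\mathcal R\ge\frac{\ell}{12n}\ge\frac1{24}\min\{1,m\omega/40\}.
$$

Since $3\omega\ge\eta+(v+n^{-1/2})/\sqrt T$, this proves (3).

If $Cm^2\log^2n\le T\le n$ with $C$ large enough, then $\exp(-c\sqrt T/m)\le1/n\le1/\sqrt{nT}$. Theorem 1 and the boundedness of the targets give the matching upper bound. ∎

### A.3 Proof of Theorem 3

Call the verified account $0$, and set $f_0=0$. In parts (a) and (b), we add $f_i$ to each diagonal weight $A_{ii}$. Then $\tau_H-\theta(f)$ is the same under all hypotheses, so one argument covers both targets. Every matrix is symmetric, with absolute row sums at most $2$.

**Part (a).** Partition the other accounts into known sets $J_+$, $J_-$ and $Q$, of sizes $n$, $n$ and $2n$. Set $f=\pm1$ on $J_\pm$ and $f=0$ on $Q$. Split $Q$ uniformly at random into hidden halves $Q_+$ and $Q_-$.

For $a\in\{+,-\}$, define a network on $H_a=\{0\}\cup Q_a\cup J_a$. It has weight $1/(2n)$ on each pair of distinct accounts with at least one member in $Q_a$. Doeblin's bound applies with $\alpha=1/4$, and $2(3/4)^{10}<1/8$.

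Under hypothesis $a$, the humans are $H_a$. The AI accounts in $Q_{-a}\cup J_{-a}$ follow their outcome rules in the network on $H_{-a}$. Only account $0$ has a rule that depends on the hypothesis. Its two mean outcomes in round $t$ differ by

$$
u_t=\frac1{2n}\sum_{j\in Q}\varepsilon_jW^j_t,
$$

where $\varepsilon_j=\pm1$ on $Q_\pm$.

A nonadaptive design is independent of the split. Distinct $\varepsilon_j$ are negatively correlated and $W_t^j\in\{0,1\}$, so $\mathbb Eu_t^2\le1/(2n)$. Even if the split is revealed afterwards, the divergence between the hypotheses is at most $T/(4n)\le1/2$. The total variation distance is then at most $1/2$.

The targets differ by $2n/(2n+1)\ge2/3$. Le Cam's bound gives an expected error of at least $1/6$ on average over the split, and hence for some fixed split.

**Part (b).** Put $K=\lceil4\exp(T/4)\rceil\le5\exp(T/4)$. Take disjoint sets $J_1,\dots,J_K$ of size $n$, with $f=a/K$ on $J_a$. The network on $H_a=\{0\}\cup J_a$ has all weights equal to $1/(n+1)$ before the diagonal addition. Doeblin's bound applies with $\alpha=1/2$.

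Under hypothesis $a$, the humans are $H_a$. Under every hypothesis, each set $J_{a'}$ follows the rule of its own network. Again, only the rule of account $0$ depends on $a$, and its mean outcome lies in $[0,1]$.

Consider the reference system in which account $0$ reports independent $\mathcal N(1/2,1)$ outcomes. The divergence of each hypothesis from this reference is at most $T/8$. For uniform $a$, Fano's inequality shows that any guess of $a$ is wrong with probability at least

$$
1-\frac{T/8+\log2}{\log K}\ge\frac12.
$$

The targets are at least $1/(2K)$ apart. The expected error is therefore at least $1/(8K)\ge\exp(-T/4)/40$.

**Part (c).** Let the unverified types $U_i$ be independent fair coins, and fix any $f$. Set $A_{ij}=1/N_H$ for all $i,j\in H$. Doeblin's bound again applies with $\alpha=1/2$. Let every account, human or AI, report

$$
u_t=N_H^{-1}\sum_{j\in H}W^j_t
$$

plus its own standard Gaussian noise.

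The average outcome in round $t$ is sufficient for $u_t\in[0,1]$ and has noise variance $1/N$. Given the observed history and $W_t$, the round therefore carries at most $\frac12\log(1+N/4)\le\frac12\log N$ nats about $U$. By independence of the types and the chain rule,

$$
\sum_iI(U_i;\text{data})\le I(U;\text{data})\le\tfrac T2\log N.
$$

If a classifier is correct on account $i$ with probability $p_i$, then Fano's and Pinsker's inequalities give $I(U_i;\text{data})\ge2(p_i-\frac12)^2$. Averaging over $i$ and applying the Cauchy–Schwarz inequality proves the claim. ∎

### A.4 Proofs of Remark 1 and Corollary 1

For $\kappa=0$, take two disjoint complete networks of size $n$ with weights $1/n$. Set $f=1$ on one and $f=-1$ on the other, and add $f$ to the diagonal. Let $V$ contain one account from each. Either network can be human while AI agents simulate the other. The data laws coincide, and both targets differ by $2$.

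To remove balance, take the systems of Appendix A.2 with $\ell=n$. In system 1, set $A_{ij}=0$ for $i\in J$ and $j\in J'$. Assumptions 1–3 still hold, and the two data laws coincide at every horizon. The values of $\theta(f)$ differ by $1/2$, and those of $\tau_H$ differ by $(1-\beta)/2$.

For Corollary 1, choose $C_1\ge1$ so large that $m\exp(-c\sqrt T/m)\le1/N$. We also have $m/\sqrt{N_HT}\le1/(\sqrt{N_H}\log N)$ and $1/N\le1/(\sqrt{N_H}\log N)$. Apply (2) to each $f^j$, conditionally on the history at the start of its run, and use the Lipschitz property of $\Phi$. The statement about limit laws follows from Slutsky's theorem. ∎
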